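# How Much Should Competitive Storage Withhold? Asymptotic Cost and Profit Laws for Long-Duration Fleets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* Price-taking storage bidders withhold capacity according to the price uncertainty they assume. We ask how this assumption determines system cost and storage profit when the fleet is large enough to move prices.

*Methodology/results:* We study identical bidders with stage-wise independent forecasts in a single-bus market whose daily net demand is stationary and exponentially mixing. Under nondegeneracy conditions, we let energy capacity $E$ grow at any fixed fleet power. A forecast then acts, to leading order, through two numbers: a price level and a withholding ratio $r$. With the correct level and $r>1/2$, the cost in excess of unlimited storage is $r^2/(2r-1)$ times that of optimal central dispatch. A suitable Gaussian forecast has $r=1$ and is asymptotically optimal, even when demand is persistent. For $r\le 1/2$ the excess cost is $E^{-1-2r+o(1)}$, and with an incorrect level it does not vanish. For ideal storage, linear supply and Markov demand with a symmetric density, profit is asymptotically affine in system cost over forecasts with the correct level and $r>1/2$. Under Gaussian autoregressive demand, the efficient forecast is the most profitable of these for a small fleet and the least profitable for a large one.

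*Managerial implications:* In this regime, two system statistics identify the efficient forecast. Assuming half the efficient uncertainty is far more costly than assuming twice as much, and fleet profit can point in the wrong direction.

## 1 Introduction

A storage bid is an opportunity cost, so it depends on the bidder's view of future prices. Harvey and Hogan [2] stressed that imperfect foresight can restrict the supply of energy-limited resources without any exercise of market power.

Qin, Lestas and Xu [1] placed this issue in a model of price-taking bidders with stage-wise independent forecasts. Their motivating question was how the assumed uncertainty affects storage profit and system cost. For storage too small to move prices, they argued that assumed price uncertainty can offset real demand uncertainty. In their simulations, the cost-minimizing and profit-maximizing forecast deviations coincide for a small fleet and separate for a large one [1, Corollary 5 and Section 5.4].

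The difficulty with a large fleet is that its forecast is necessarily wrong. Prices depend on the fleet's own state of charge (SoC), and they inherit the persistence of wind and load. It is not evident that any independent forecast can be efficient, or what a given error costs.

We answer these questions in the long-duration limit, where energy capacity grows and fleet power is fixed but arbitrary. Under the assumptions of Section 3, our contributions are as follows.

1. We show that, away from the SoC limits, every forecast produces asymptotically the same cotangent bid curve, up to a level and a scale (Theorem 1).
2. We classify all forecasts by system cost. This gives an exact cost ratio and a phase transition at half the efficient withholding (Theorem 2). Losses, discharge costs, daily cycles and persistent demand are allowed.
3. We prove that a Gaussian forecast around any daily price profile, after one level shift and one choice of deviation, asymptotically matches optimal stochastic dispatch (Corollary 1).
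4. For ideal storage, linear supply and symmetric Markov demand, we derive the corresponding profit law. It shows that the alignment of profit and welfare can reverse as fleet power grows (Theorem 3 and Corollary 2).

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 concludes. The Appendix contains the proofs.

## 2 Backgrounds

### 2.1 Economic Capacity Withholding of Storage

The marginal value recursion for storage under independent prices is due to Xu, Korpås and Botterud [3]; see also [4]. Qin et al. [1] used it to bound bids. Qi and Xu [5] derived chance-constrained bid caps and simulated their effect over a grid of assumed and actual uncertainties. Yinjun-Wang and Udell [6] found numerically that uncertainty raises offers when stored energy is scarce and can lower them when it is abundant. Theorem 1 gives an asymptotic form of this effect in our model.

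A separate literature studies storage that knowingly moves prices. Anunrojwong et al. [7] and Jiang et al. [8] bound its price of anarchy by $4/3$ under linear supply. Those bidders know the market model. Ours take prices as given and use an incorrect model.

### 2.2 Control of Large Buffers

Inverse-square losses are familiar in buffer control [9]. Ata, Harrison and Shepp [10] solved the ergodic drift control problem for Brownian motion in an interval. The cotangent is the drift of Brownian motion conditioned to remain in an interval [11]. The constant in Proposition 1 is therefore the classical Brownian one, and we prove it only to have a benchmark under our assumptions. The use of a reference price for storage with market impact appears in [12]. Our averaging arguments follow the test-function method of [13].

The closest work on the bidder's problem is by Anunrojwong, Kumar and Kumar [14]. For a trader facing known i.i.d. prices, they show that regret depends on the distribution near its median, and they identify an inverse-inventory drift away from empty. Their prices are exogenous and correctly modeled. To our knowledge, the cost and profit laws below, which describe incorrect forecasts in a market with endogenous prices, are new.

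## 3 Formulation and Preliminaries

### 3.1 Preliminary and Assumptions

Periods $t=1,2,\dots$ have unit length, and a day has $D\ge1$ periods. Identical units start at the same SoC and are dispatched pro rata at a single bus. They act as one unit with power $P$, capacity $E$, one-way efficiency $\eta\in(0,1]$ and discharge cost $c\ge0$. Put
$$a=P/\eta,\qquad b=P\eta,\qquad h=Da .$$
The SoC $e_t\in[0,E]$ changes by $x_t=e_t-e_{t-1}\in[-a,b]$. With net demand $L_t$ and generation cost $G_t$, the system cost of a change $x$ is
$$R_t(x)=G_t\big(L_t+x^+/\eta-\eta x^-\big)+c\eta x^- .$$

Let $x_t^\theta$ be the largest maximizer of $\theta x-R_t(x)$ on $[-a,b]$. This is the dispatch when stored energy has a constant value $\theta$ and SoC limits are ignored. Let $X_n(\theta)$ be the sum of $x_t^\theta$ over day $n$. It is nondecreasing in $\theta$.

We make the following assumptions on the system.

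1. Each $R_t$ is convex, $R_t(0)$ is integrable, and the Lipschitz constant of $R_t$ has finite moments of all orders. Convexity holds if $G_t$ is convex and either $\eta=1$ or $G_t$ is nondecreasing.
2. The daily blocks $\omega_n=(R_t)_{t\in\text{day }n}$ are stationary and adapted to a filtration $\mathcal F_n$. The joint law of $\mathcal F_n$ and $(\omega_j)_{j\ge n+k}$ is within $C\exp(-k/C)$ in total variation of the product of its marginals.
3. There is a *balancing price* $\theta^*>0$ with $\mathbb E X_n(\theta^*)=0$. The function $\mathbb E X_n$ has a derivative $g>0$ at $\theta^*$. The sequence $\xi_n=X_n(\theta^*)$ has positive long-run variance
$$s^2=\operatorname{Var}\xi_1+2\sum_{k\ge1}\operatorname{Cov}(\xi_1,\xi_{1+k}).$$

Unless stated otherwise, limits are taken as $E\to\infty$ with all other data fixed.

### 3.2 Market Clearing Model

The fleet bids from a concave value function $V_t$ with marginal value $v_t$. It offers to discharge at $c+v_t/\eta$ and bids to charge at $\eta v_t$. The real-time market selects
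$$x_t\in\arg\min\{R_t(x)-V_t(e_{t-1}+x):\ -a\le x\le b,\ 0\le e_{t-1}+x\le E\}. \tag{1}$$

For $\theta>0$, and with $v_t$ evaluated over the SoC levels reachable in period $t$,
$$\begin{aligned}
v_t>\theta\ \text{ and }\ e_{t-1}+b\le E&\ \Longrightarrow\ x_t\ge x_t^\theta,\\
v_t<\theta\ \text{ and }\ e_{t-1}-a\ge 0&\ \Longrightarrow\ x_t\le x_t^\theta .
\end{aligned}\tag{2}$$
Otherwise, moving to $x_t^\theta$ would be feasible and would strictly improve (1). Flooring discharge offers at zero, as in [1], changes neither (2) nor the dispatch where $v_t>0$. Our results cover that convention too.

A *policy* is any feasible dispatch whose day-$n$ decisions are $\mathcal F_n$-measurable. This includes centralized multistage stochastic dispatch. Define
$$\ell_n=\sum_{t\in\text{day }n}\Big[R_t(x_t)-R_t(x_t^{\theta^*})-\theta^*(x_t-x_t^{\theta^*})\Big]\ \ge 0 .$$
The SoC is bounded and $\mathbb E\xi_n=0$. Hence the long-run daily cost of any policy is $C_\infty+\Delta_E$, where $C_\infty=\mathbb E\sum_{t\le D}R_t(x_t^{\theta^*})$ is the cost with unlimited capacity. The *excess cost* $\Delta_E$ is the long-run average of $\mathbb E\ell_n$. All results hold for both upper and lower long-run averages.

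### 3.3 Storage Bidding Model

As in [1], bidders treat future prices $\hat\lambda_t$ as exogenous and independent, and do not plan to discharge at negative prices. Put $\lambda^{\rm c}_t=\hat\lambda_t/\eta$. Put $\lambda_t^{\rm d}=\eta(\hat\lambda_t-c)$ if $\hat\lambda_t\ge0$, and $\lambda_t^{\rm d}=-\infty$ otherwise. The five cases of the recursion in [3, 4] combine into
$$v_{t-1}(e)=\mathbb E\max\Big\{v_t(e+b),\ \min\{v_t(e),\lambda_t^{\rm c}\},\ \min\{v_t(e-a),\lambda_t^{\rm d}\}\Big\} \tag{3}$$
for $0<e\le E$, with $v_t=+\infty$ on $e\le0$ and $v_t=-\infty$ on $e>E$. The fleet uses a *steady bid*, meaning a bounded, nonincreasing solution of (3) with $v_{t+D}=v_t$.

The forecast's counterparts of $x_t^\theta$ and $X_n(\theta)$ are
$$\hat x_t^\theta=b\,\mathbf 1\{\lambda_t^{\rm c}<\theta\}-a\,\mathbf 1\{\lambda_t^{\rm d}>\theta\},\qquad \hat X(\theta)=\sum_{t=1}^D\hat x_t^\theta .$$

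4. The forecast distributions are $D$-periodic, with finite means and bounded densities. There is $\hat\theta>0$ with $\mathbb E\hat X(\hat\theta)=0$. The function $\mathbb E\hat X$ has a derivative $\hat g>0$ there, and $\hat s^2=\operatorname{Var}\hat X(\hat\theta)>0$.

We assume no relation between the forecast and actual prices.

### 3.4 Economic Capacity Withholding

**Definition 1. Withholding ratio.** The system index, the forecast index and the withholding ratio are
$$I=\frac{s^2}{g},\qquad \hat I=\frac{\hat s^2}{\hat g},\qquad r=\frac{\hat I}{I}.$$
A forecast is *centered* if $\hat\theta=\theta^*$.

Each index divides the variability of net charging by its sensitivity to the bid level. The system index uses actual market clearing, including the fleet's price impact. The forecast index uses the bidder's beliefs.

For example, take $D=1$, $\eta=1$ and $c=0$. Then $\hat\theta$ is the forecast median. A Gaussian forecast with deviation $\sigma$ has $\hat I=\sqrt{\pi/2}\,P\sigma$, so $r$ is proportional to $\sigma$.

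## 4 Main Results

We first find the bid curve produced by a forecast. We then determine its cost in the actual market, and finally its profit.

### 4.1 Universal Storage Bids

Write $d(e)=\min\{e,E-e\}$.

**Theorem 1. Cotangent bid curve.** *Under Assumption 4, a steady bid exists for all large $E$. For each $\varepsilon>0$ there is $K_\varepsilon$, independent of $E$, such that every steady bid satisfies*
$$\left|v_t(e)-\hat\theta-\frac{\pi\hat I}{E}\cot\frac{\pi e}{E}\right|\le\frac{\varepsilon}{d(e)}\qquad\text{whenever } d(e)\ge K_\varepsilon . \tag{4}$$

At a fixed level $\hat\theta$, a larger index raises the limiting curve below half charge and lowers it above half charge. The size of anticipated price spikes, which drives bids at zero SoC in [1], does not enter the leading term.

The proof, in Appendix A, traps the monotone recursion (3) between two perturbed cotangents.

### 4.2 System Cost of Economic Withholding

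**Proposition 1. Central dispatch benchmark.** *Under Assumptions 1–3, every sequence of policies satisfies*
$$\Delta_E\ge(1-o(1))\,\Delta_E^*,\qquad\text{where}\quad \Delta_E^*=\frac{\pi^2s^4}{2gE^2}.$$

Our main theorem compares every forecast with this benchmark.

**Theorem 2. Cost of an arbitrary forecast.** *Let Assumptions 1–4 hold, and let the market clear a steady bid.*

*(i) If the forecast is centered and $r>1/2$, then*
$$\frac{\Delta_E}{\Delta_E^*}\longrightarrow\frac{r^2}{2r-1}. \tag{5}$$

*(ii) If it is centered and $r\le1/2$, then $\Delta_E=E^{-1-2r+o(1)}$ and $\Delta_E/\Delta_E^*\to\infty$.*

*(iii) If it is not centered, then $\liminf\Delta_E>0$.*

*In cases (i) and (ii), the long-run distribution of $e_t/E$ converges to the law with density proportional to $\sin^{2r}(\pi u)$ on $[0,1]$.*

Steep bids keep the fleet away from its SoC limits but distort ordinary dispatch. Flat bids distort little but let the fleet run empty or full too often. The two effects balance at $r=1$. Below $r=1/2$, losses near the limits change the order of the cost.

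Although $\Delta_E$ tends to zero, these differences are large in terms of capacity. In case (i), the fleet performs like an optimally dispatched fleet of capacity $E\sqrt{2r-1}/r$. In case (ii), the equivalent capacity is a vanishing fraction of $E$.

Appendices B and C prove both results by applying one balance identity to different test functions.

### 4.3 Welfare-Aligned Economic Withholding

**Corollary 1. An efficient forecast for any fleet power.** *Let Assumptions 1–3 hold, and let $\mu_1,\dots,\mu_D$ be any daily price profile. There are a shift $\mu_0$ and a deviation $\sigma^*>0$, independent of $E$, such that the forecast $\hat\lambda_t\sim N(\mu_t+\mu_0,\sigma^{*2})$ is centered and has $r=1$. The ratio of its excess cost to the infimum over all policies tends to one.*

The profile may be the day-ahead price curve used in [1]. The bidders ignore both demand persistence and their own price impact, yet two scalars compensate for these omissions to leading order. An operator who knows $\theta^*$ and $I$ can find them without solving a multistage problem. By Theorem 2(iii), centering is essential. Appendix D gives the proof.

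### 4.4 Profit and Welfare at Scale

We now specialize to an *ideal market*:

- $D=1$, $\eta=1$, $c=0$, and $G_t=G$ is quadratic with $G''=\beta>0$.
- The demand deviation $\zeta_t=L_t-\mathbb EL_t$ is a stationary Markov chain with a transition density.
- Its marginal density $f_\zeta$ is symmetric and continuous at $P$, and $q=\mathbb P(|\zeta_t|<P)>0$.
- $E$ is a multiple of $P$, and the steady bid is constant on each interval $((k-1)P,kP]$.

Such a bid is obtained by restricting any steady bid to the grid $P\mathbb Z$ and extending it in steps.

Let $\operatorname{clip}$ denote truncation to $[-P,P]$. In this market $\theta^*=G'(\mathbb EL_t)$, $g=q/\beta$ and $\xi_t=-\operatorname{clip}\zeta_t$. The clearing price is $\lambda_t=\theta^*+\beta(\zeta_t+x_t)$. Let $\Pi_E$ be the fleet's long-run profit per period, and put $\Pi_\infty=\beta P\,\mathbb E(|\zeta_t|-P)^+$.

**Theorem 3. Profit is affine in system cost.** *In the ideal market, under Assumptions 1–4, every centered forecast with $r>1/2$ satisfies*
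$$\Pi_E=\Pi_\infty+\gamma\,\Delta_E+o(E^{-2}),$$
*where*
$$\gamma=\frac{4M}{s^2}+\frac{2Pf_\zeta(P)}{q}-2,\qquad M=\sum_{k\ge0}\mathbb E\big[\zeta_{1+k}\mathbf 1\{|\zeta_{1+k}|<P\}\operatorname{clip}\zeta_{1}\big]. \tag{6}$$

The slope $\gamma$ does not depend on the forecast. Its sign decides whether the fleet as a whole gains or loses from inefficient beliefs.

**Corollary 2. Reversal of alignment.** *Among the forecasts in Theorem 3, $r=1$ uniquely maximizes $\lim E^2(\Pi_E-\Pi_\infty)$ if $\gamma<0$, and uniquely minimizes it if $\gamma>0$.*

*(a) For i.i.d. demand uniform on $[-\bar\zeta,\bar\zeta]$ and $P<\bar\zeta$, we have $\gamma=(6P-3\bar\zeta)/(3\bar\zeta-2P)$. The sign changes exactly at $P=\bar\zeta/2$.*

*(b) For Gaussian AR(1) demand with correlation $\rho\in[0,1)$, we have $\gamma\to-1$ as $P\to0$, and $\gamma\to2(1-\rho)/(1+\rho)>0$ as $P\to\infty$.*

In these examples, a very small fleet bears the whole cost of its forecast error. A large fleet is rewarded for a shared error in either direction, within the range $r>1/2$. This comparison changes every unit's forecast together and does not concern deviations by one unit. The proofs are in Appendix E.

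## 5 Numerical Illustration

The numbers in this section evaluate the limiting formulas. They are not simulations.

### 5.1 Cost of a Misjudged Deviation

For a centered Gaussian forecast in the ideal market, $r=\sigma/\sigma^*$, where
$$\sigma^*=\sqrt{\frac2\pi}\,\frac{\beta s^2}{Pq}. \tag{7}$$

| $\sigma/\sigma^*$ | $\le 0.5$ | 0.55 | 0.75 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| Excess cost ratio | $\infty$ | 3.03 | 1.13 | 1 | 1.33 | 2.78 | 5.26 |
| Equivalent share of capacity | 0 | 0.57 | 0.94 | 1 | 0.87 | 0.60 | 0.44 |

### 5.2 Fleet Size and Persistence

Let demand be i.i.d. Gaussian with deviation $\sigma_L$. The price deviation without storage is then $\beta\sigma_L$.

| $P/\sigma_L$ | $\to0$ | 0.25 | 0.5 | 0.8 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|---|
| $\sigma^*/(\beta\sigma_L)$ | 1 | 0.88 | 0.77 | 0.66 | 0.60 | 0.38 | 0.20 |
| $\gamma$ | −1 | −0.72 | −0.41 | −0.02 | 0.25 | 1.44 | 2.00 |

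The first column recovers the linear matching of forecast and demand deviations proposed in [1]. For large $P$, the efficient deviation is instead proportional to $\sigma_L^2/P$. The profit slope changes sign near $P=0.82\,\sigma_L$.

Persistence matters even for a small fleet. With AR(1) demand and $P\to0$, formula (7) and the Gaussian arcsine identity give
$$\frac{\sigma^*}{\beta\sigma_L}\to1+\frac4\pi\sum_{k\ge1}\arcsin\rho^k .$$
At $\rho=0.5$ this is about 2.31. A small fleet that uses the exact marginal distribution of the no-storage price then has $r\approx0.43$, and falls under Theorem 2(ii).

## 6 Conclusion

For long-duration fleets, the system cost of forecast-based withholding is governed by a price level and one ratio. Price-taking bids from a suitable independent forecast asymptotically match central stochastic dispatch at any fleet power. In the ideal market, that forecast can be the fleet's best or worst choice among centered forecasts with $r>1/2$, depending on fleet power.

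These are limit theorems without error rates. They require capacity to be large relative to the daily cycle and the correlation time of demand, so they do not quantify the performance of four-hour batteries. Finite durations, heterogeneous fleets, networks and the choice of forecast by an individual unit remain open.

## Appendix

Constants $C$ and $c_0>0$ do not depend on $E$ and may change between lines. Put
$$z(e)=\frac{\pi}{E\sin(\pi e/E)},\qquad w^\circ(e)=\frac{\pi\hat I}{E}\cot\frac{\pi e}{E}.$$
Then $1/d\le z\le\pi/(2d)$ and $(w^\circ)'=-\hat Iz^2$.

### A. Proof of Theorem 1

Let $S$ map $v_D$ to $v_0$ through $D$ steps of (3). Let $\tilde S$ be the same map without the boundary convention, acting on finite functions defined beyond $(0,E]$. Each step preserves order and monotonicity in $e$. For nonincreasing $v_t$, it also satisfies
$$v_t(e+b)\le v_{t-1}(e)\le v_t(e-a). \tag{8}$$

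**Step 1: linearization.** The functions $A_t(\theta)=\mathbb P(\lambda_t^{\rm c}<\theta)$ and $B_t(\theta)=\mathbb P(\lambda_t^{\rm d}>\theta)$ are Lipschitz. Since $\lambda^{\rm d}_t\le\lambda^{\rm c}_t$, equation (3) reads
$$v_{t-1}(e)=v_t(e)-\int_{v_t(e+b)}^{v_t(e)}A_t+\int_{v_t(e)}^{v_t(e-a)}B_t. \tag{9}$$

Let $u$ be nonincreasing, and put $\Omega=u(e-h)-u(e+h)$. By (8), every value used to compute $\tilde Su(e)$ lies in $[u(e+h),u(e-h)]$. Freezing $A_t$ and $B_t$ at $\theta=u(e)$ therefore changes each step by $O(\Omega^2)$. The frozen step is the sup-norm contraction $f\mapsto\mathbb Ef(\cdot+\hat x_t^\theta)$. Independence gives
$$\tilde Su(e)=\mathbb E\,u\big(e+\hat X(u(e))\big)+O(\Omega^2).$$

The convention at the upper boundary can only lower (3). The convention at the lower boundary raises one step by at most
$$\Gamma=\max_t\mathbb E(\lambda_t^{\rm d}-u(h))^+,$$
because intermediate values at nonpositive arguments are at least $u(h)$. Over one day it affects only $e\le h$.

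Apply these facts to $u+j$, for a constant $j\ge0$. Since $\hat X$ is nondecreasing and $u$ is nonincreasing,
$$S(u+j)(e)-j\le\mathbb E\,u\big(e+\hat X(u(e))\big)+C\Omega^2+D\Gamma\,\mathbf 1\{e\le h\}. \tag{10}$$

**Step 2: an upper barrier.** Fix $\varepsilon\le1/4$. We will choose a large $J$, then $J'\ge J+h$, and take $E\ge3(J+J')$. Put $e_0=J+J'$. On $[e_0,E+h]$ define
$$u=\hat\theta+w,\qquad w=\hat I\,\tilde z\,(\kappa+\varepsilon),\qquad \tilde z=z(e-J'),\quad \kappa=\cos\frac{\pi(e-J')}{E}.$$
Extend $u$ to the left of $e_0$ by its tangent line, and set $\tilde z=z(J)$ there. On the curved part, $\tilde z\le\pi/(2J)$ and
$$w'=-\hat I\tilde z^2(1+\varepsilon\kappa),\qquad w''=\hat I\tilde z^3\big(2\kappa+\varepsilon(1+\kappa^2)\big),\qquad w'''=O(\tilde z^4).$$
Thus $u$ is decreasing. Using $\hat s^2=\hat g\hat I$,
$$\hat g\,ww'+\tfrac12\hat s^2w''=-\hat g\hat I^2\tilde z^3\Big[\tfrac\varepsilon2(1+\kappa^2)+\varepsilon^2\kappa\Big]\le-\tfrac\varepsilon4\hat g\hat I^2\tilde z^3. \tag{11}$$

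As $J\to\infty$, uniformly on the curved part and in $E$,
$$\mathbb E\hat X(u)=\hat gw+o(\tilde z),\qquad \mathbb E\hat X(u)^2=\hat s^2+o(1).$$
Also $\Omega^2=O(\tilde z^4)$ everywhere. For large $J$ and $e_0+h\le e\le E$, Taylor's formula and (11) give
$$\mathbb E\,u\big(e+\hat X(u(e))\big)+C\Omega^2\le u(e)-\tfrac\varepsilon5\hat g\hat I^2\tilde z^3. \tag{12}$$

The bound also holds for $e<e_0+h$. There, monotonicity of $\mathbb E\hat X$ gives $u'(e)\,\mathbb E\hat X(u(e))\le(1+o(1))\hat g\,w(e_0)w'(e_0)$. Moreover $u$ is continuously differentiable, and $0\le u''\le(1+o(1))w''(e_0)$ almost everywhere on $[e-h,e+h]$. So (11) at $e_0$ applies.

On the linear part, $\tilde z\ge1/J$ and $u'\le-\hat I/J^2$. Hence $u(h)\to\infty$ as $J'\to\infty$, uniformly in $E$. Choose $J'$ so that $D\Gamma\le\varepsilon\hat g\hat I^2/(10J^3)$. By (10) and (12), there is $\tau_E>0$ with
$$S(u+j)\le u+j-\tau_E\quad\text{on }(0,E],\text{ for all }j\ge0. \tag{13}$$

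**Step 3: comparison.** Apply the mirror argument to $u^-(e)=2\hat\theta-u(E-e)$, with $\max_t\mathbb E(u^-(E-h)-\lambda_t^{\rm c})^+$ in place of $\Gamma$. After enlarging $J'$, it gives $S(u^--j)\ge u^--j+\tau_E$.

The iterates $S^nu^-$ increase and are bounded by $u+j$ for large $j$. By dominated convergence their limit is a fixed point, so a steady bid exists.

For any steady bid, let $j=\sup(v_0-u)^+$. Then (13) gives $v_0=Sv_0\le u+j-\tau_E$, which forces $j=0$. Likewise $v_0\ge u^-$.

By (8), $v_0(e+h)\le v_t(e)\le v_0(e-h)$. For large $d$, shifting the argument of $w^\circ$ by at most $J'+h$ changes it by $O((J'+h)/d^2)$. Therefore $|v_t-\hat\theta-w^\circ|\le C\varepsilon/d$ once $d$ exceeds a constant depending on $\varepsilon$, with $C$ independent of $\varepsilon$. This proves (4). ∎

### B. A Balance Identity and Proof of Proposition 1

From now on $e_n$ is the SoC at the end of day $n$. Define the correction $y_n$ by
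$$e_n-e_{n-1}=\xi_n+y_n .$$

Let $\langle Z\rangle$ be the limit of $N^{-1}\sum_{n\le N}\mathbb EZ_n$ along a free ultrafilter. On sequences with bounded expectations, this functional is linear, positive and shift invariant. The ultrafilter may depend on $E$, so our conclusions cover upper and lower averages. In this notation $\Delta_E=\langle\ell\rangle$.

Put $m=\lceil\log^2E\rceil$. Inside brackets, $e$ denotes the *lagged* SoC $e_{n-m-1}$, and $d$, $z$, $w^\circ$ and test functions are evaluated at it. By Assumption 2, in bounded expressions we may treat the past as independent of blocks at least $m/2$ days later. The error is smaller than every power of $E$. We call this *decoupling* and omit such errors.

Let $\ell_n(w)$ be the value of $\ell_n$ under the dispatch $x_t^{\theta^*+w}$. The convex function $\max_x[\theta x-R_t(x)]$ has right derivative $x_t^\theta$. Consequently, for any real $w$ and any policy,
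$$\ell_n(w)=\int_0^w[X_n(\theta^*+w)-X_n(\theta^*+u)]\,du,\qquad \mathbb E\ell_n(w)=\tfrac g2w^2+o(w^2), \tag{14}$$
$$\ell_n\ge wy_n-\int_0^w[X_n(\theta^*+u)-\xi_n]\,du. \tag{15}$$
The expansion in (14) is for $w\to0$. Applying (15) with $\pm w$ gives
$$|y_n|\le X_n(\theta^*+w)-X_n(\theta^*-w)+\ell_n/w\qquad(w>0). \tag{16}$$

For a function $f$ on $[0,E]$, let $f^\sharp(e)$ be the supremum of $|f|$ within distance $(m+1)h$ of $e$.

**Lemma 1. Balance.** *For any policy and any $f\in C^2[0,E]$ with $f$ and $f'$ bounded uniformly in $E$,*
$$\big|\langle fy+\tfrac12s^2f'\rangle\big|\le Cm\,\langle(f')^\sharp|y|\rangle+Cm^2\langle(f'')^\sharp\rangle .$$

*Proof.* Let $U'=f$ and $Y_n=\xi_n+y_n$. Taylor expansion at the lagged SoC gives
$$U(e_n)-U(e_{n-1})=f(e)Y_n+f'(e)\Big[\tfrac12Y_n^2+Y_n\sum_{k=1}^mY_{n-k}\Big]+O\big(m^2(f'')^\sharp\big).$$
The left side averages to zero. By shift invariance, replacing $Y$ by $\xi$ in the square bracket changes the average by $O(m\langle(f')^\sharp|y|\rangle)$.

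The term $f(e)\xi_n$ vanishes by decoupling. In $f'(e)\xi_n\xi_{n-k}$, decouple $e$ from the other two factors when $k\le m/2$. When $k>m/2$, decouple $\xi_n$ from the rest. The resulting covariances sum to $s^2/2$, up to an omitted error. ∎

*Proof of Proposition 1.* We may assume $\Delta_E=O(E^{-2})$. Then (16) with $w=1/E$ gives $\langle|y|\rangle=O(1/E)$. Fix $\varepsilon>0$ and take
$$f(e)=I\alpha\cot\big(\alpha(e+\varepsilon E)\big),\qquad \alpha=\frac{\pi}{(1+2\varepsilon)E}.$$
Lemma 1 gives $\langle fy\rangle=-\frac12s^2\langle f'\rangle+O(m^2E^{-3})$. Use (15) with $w=f(e)$ and decouple:
$$\Delta_E\ge\big\langle-\tfrac12s^2f'-\tfrac12gf^2\big\rangle-o(E^{-2})=\frac{s^4\alpha^2}{2g}-o(E^{-2}).$$
Let $\varepsilon\to0$. ∎

### C. Proof of Theorem 2

Until case (iii), the forecast is centered. Fix $\nu\in(0,1)$ and put $K=E^\nu$, so that $m^2/K\to0$. Note that $g\hat I=rs^2$.

**Lemma 2. Local response.** *Let $\chi(e)\ge0$ be bounded uniformly in $E$.*

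*(a) If $\chi$ vanishes on $\{d<K\}$, then, with $o(\cdot)$ uniform in $e$,*
$$\langle\chi y\rangle=\langle\chi\,(gw^\circ+o(1/d))\rangle,\qquad\langle\chi|y|\rangle\le C\langle\chi/d\rangle,$$
$$\langle\chi\ell\rangle=\big\langle\chi\,\big(\tfrac g2(w^\circ)^2+o(1/d^2)\big)\big\rangle .$$

*(b) For large $E$, $y\ge0$ when $e\le E/4$, and $y\le0$ when $e\ge3E/4$. If $\chi$ vanishes on $\{d\ge K\}$, then $\langle\chi|y|\rangle\ge(1-o(1))\,rs^2K^{-1}\langle\chi\rangle$.*

*Proof.* Every SoC level reachable on day $n$ is within $(m+1)h$ of $e$. Suppose $d\ge K$. By Theorem 1, at those levels $v_t-\theta^*$ lies strictly between $w_\pm=w^\circ(e)\pm\varepsilon_E/d$, for some $\varepsilon_E\to0$. By (2), $x_t$ lies between the responses to $\theta^*+w_-$ and $\theta^*+w_+$. Hence
$$X_n(\theta^*+w_-)-\xi_n\le y_n\le X_n(\theta^*+w_+)-\xi_n .$$
Each term of $\ell_n$ is convex in $x_t$, with minimum zero at $x_t^{\theta^*}$. Therefore
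$$\ell_n(w_-\vee0)+\ell_n(w_+\wedge0)\le\ell_n\le\ell_n(w_-\wedge0)+\ell_n(w_+\vee0).$$
Decoupling, Assumption 3 and (14) give (a).

For (b), use Theorem 1 and monotonicity of $v_t$. The relevant marginal values exceed $\theta^*$ when $e\le E/4$. They exceed $\theta^*+(1-o(1))\hat I/K$ when $e<K$. Apply (2) and decouple. The upper end is symmetric. ∎

**Lemma 3. SoC distribution.** *For $p>0$, put $Q_p=\langle(d+K)^{-p-1}\rangle$.*

*(a) If $p<2r$, then $Q_p\le CE^{-p-1}$.*

*(b) The long-run law of $e/E$ converges weakly to the law with density proportional to $\sin^{2r}(\pi u)$.*

*(c) If $p>2r$, then $\Delta_E\ge c_0K^{p-1}E^{-p-1}$ for large $E$.*

*Proof.* Take $f(e)=(e+K)^{-p}-(E-e+K)^{-p}$. Given $\varepsilon>0$, choose $\delta<1/4$ so that the following holds on $\{d\le\delta E\}$ for large $E$. The quantities $|f|$, $-f'$ and $|w^\circ|$ are within a factor $1\pm\varepsilon$ of $(d+K)^{-p}$, $p(d+K)^{-p-1}$ and $\hat I/d$, respectively.

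On this set $fy\ge0$ and $m(f')^\sharp=o(|f|)$. Everywhere, $m^2(f'')^\sharp=o((d+K)^{-p-1})$. By Lemma 2(a), the set $\{d>\delta E\}$ contributes $O(E^{-p-1})$ to each term of Lemma 1. Thus
$$\big\langle|fy|\,\mathbf 1\{d\le\delta E\}\big\rangle=\big(\tfrac p2+O(\varepsilon)\big)s^2Q_p+O(E^{-p-1}), \tag{17}$$
where the last constant may depend on $\varepsilon$.

(a) By Lemma 2, the left side of (17) is at least $(r-O(\varepsilon))s^2Q_p-O(E^{-p-1})$. Take $\varepsilon$ small.

(b) Apply Lemma 1 to $\phi(e/E)$, where $\phi$ is smooth with compact support in $(0,1)$, and multiply by $E$. By Lemma 2(a), every weak limit $\Lambda$ of the law of $e/E$ satisfies
$$\int\big[\phi'(u)+2\pi r\cot(\pi u)\,\phi(u)\big]\,\Lambda(du)=0 .$$
So $\sin^{-2r}(\pi u)\Lambda(du)$ has zero distributional derivative on $(0,1)$ and is a multiple of Lebesgue measure. Part (a) gives $\langle\mathbf 1\{d\le\delta E\}\rangle\le C(\delta+o(1))^{p+1}$ for every $\delta>0$. This excludes mass at the endpoints.

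(c) Since $p>2r$, part (b) implies $E^{p+1}Q_p\to\infty$. By Lemma 2(a), the set $\{d\ge K/\varepsilon\}$ contributes at most $(r+O(\varepsilon))s^2Q_p$ to the left side of (17). For small $\varepsilon$ it follows that
$$\big\langle|y|\,\mathbf 1\{d<K/\varepsilon\}\big\rangle\ge c_0K^pQ_p .$$
On the other hand, (16) with $w=\delta_1/K$ and decoupling bound this average by
$$\frac{3g\delta_1}{K}\big\langle\mathbf 1\{d<K/\varepsilon\}\big\rangle+\frac{K\Delta_E}{\delta_1}\le C\delta_1K^pQ_p+\frac{K\Delta_E}{\delta_1}.$$
A small constant $\delta_1$ gives $\Delta_E\ge c_0K^{p-1}Q_p$, which proves (c). ∎

The SoC moves by at most $h$ within a day, so Lemma 3(b) proves the last statement of Theorem 2.

For $p<2r$, Lemma 3(a) gives $\langle\mathbf 1\{d<K\}\rangle\le C(K/E)^{p+1}$. All moments of $\ell_n$ are bounded uniformly in $E$, by Assumption 1. Hölder's inequality yields
$$\big\langle\ell\,\mathbf 1\{d<K\}\big\rangle\le CE^{-(1-\nu)^2(p+1)}. \tag{18}$$

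**Case (i).** Choose $p\in(1,2r)$, and then $\nu$ so small that (18) is $o(E^{-2})$. Lemma 3(a) also gives
$$\big\langle d^{-2}\mathbf 1\{K\le d\le\delta E\}\big\rangle\le C\delta^{p-1}E^{-2}. \tag{19}$$
Combine Lemma 2(a), Lemma 3(b) and (19), and let $\delta\to0$:
$$E^2\Delta_E\longrightarrow\frac{g\pi^2\hat I^2}{2}\cdot\frac{\int_0^\pi\cot^2u\,\sin^{2r}u\,du}{\int_0^\pi\sin^{2r}u\,du}=\frac{g\pi^2\hat I^2}{2(2r-1)}.$$
Substituting $\hat I=rs^2/g$ gives (5).

**Case (ii).** For $p<2r\le1$, the set $\{d\ge K\}$ contributes at most $CQ_p$ to $\Delta_E$. Add (18), and let $p\uparrow2r$ and $\nu\downarrow0$. This gives $\Delta_E\le E^{-1-2r+o(1)}$. Lemma 3(c), with $p\downarrow2r$ and $\nu\downarrow0$, gives the matching lower bound. The integral of $\cot^2u\,\sin^{2r}u$ diverges, so Lemmas 2(a) and 3(b) also give $E^2\Delta_E\to\infty$.

**Case (iii).** Suppose $\hat\theta>\theta^*$; the other case is symmetric. Put $w=(\hat\theta-\theta^*)/2$. Theorem 1 and monotonicity give a constant $K_0$ with $v_t>\theta^*+w$ on $(0,E-K_0]$. Consider the event
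$$\ell_1(w)\ge c_0,\qquad\sum_{n\le N}\xi_n\ge K_0+h+1,\qquad\sum_{n\le N}\big[X_n(\theta^*+w')-X_n(\theta^*-w')\big]\le\tfrac12 .$$

We claim that it has positive probability for suitable $c_0$, $N$ and $w'>0$, independent of $E$. The first condition has positive probability for small $c_0$, by (14) and monotonicity of $\ell_1(\cdot)$ on $[0,\infty)$. A bounded stationary sequence with summable strong mixing coefficients and positive long-run variance obeys the central limit theorem [15]. By mixing, the second condition therefore has conditional probability tending to $1/2$, given the first. Fix a large $N$. The probability of the third condition tends to one as $w'\to0$, by Assumption 3. This proves the claim.

On this event there are two possibilities.

- If the initial SoC is at most $E-K_0-h$, then (2) gives $\ell_1\ge\ell_1(w)\ge c_0$.
- Otherwise feasibility forces $\sum_{n\le N}y_n\le-1$, and (16) gives $\sum_{n\le N}\ell_n\ge w'/2$.

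By stationarity, the expected excess cost of every block of $N$ days is bounded below by a positive constant independent of $E$. ∎

### D. Proof of Corollary 1

Fix $\sigma>0$. As $\mu_0$ increases, $\mathbb E\hat X(\theta^*)$ decreases strictly and continuously from $Db$ to $-Da$. So there is a unique centering shift $\mu_0(\sigma)$, continuous in $\sigma$. The resulting forecast satisfies Assumption 4.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $k_t$ and $k_t'$ be the thresholds $\eta\theta^*$ and $\theta^*/\eta+c$, standardized under the period-$t$ forecast. Then
$$\hat g=\frac1\sigma\sum_{t\le D}\Big[b\eta\,\varphi(k_t)+\frac a\eta\,\varphi(k_t')\Big].$$
Since $\Phi(1-\Phi)\le C\varphi$, we have $\hat s^2\le C\sum_t[\varphi(k_t)+\varphi(k_t')]$. Hence $\hat I\le C\sigma$.

As $\sigma\to\infty$, the standardized thresholds differ by $o(1)$. Centering forces all of them to converge to $\Phi^{-1}(a/(a+b))$, so $\hat I/\sigma$ has a positive limit. By continuity, $\hat I=I$ at some $\sigma^*$. Theorem 2(i) and Proposition 1 complete the proof. ∎

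### E. Proofs of Theorem 3 and Corollary 2

Choose $p$ and $K$ as in case (i) above. Since $\langle x\rangle=0$, we have $\Pi_E=\langle-\beta(\zeta+x)x\rangle$. Let $H(\zeta,w)$ be the value of $-\beta(\zeta+x)x$ at $x=\operatorname{clip}(w/\beta-\zeta)$. Then $\mathbb EH(\zeta,0)=\Pi_\infty$, and
$$\partial_wH=(\zeta-2w/\beta)\,\mathbf 1\{|\zeta-w/\beta|<P\}. \tag{20}$$

As in (18), the set $\{d<K\}$ contributes $o(E^{-2})$ to $\Pi_E-\Pi_\infty$. We restrict the averages in Steps 2 and 4 to $\{d\ge K\}$. There, the profit term equals $H(\zeta_t,w_t)$, where $\theta^*+w_t$ is a supergradient of $V$ at $e_t$. By (19), terms of size $o(1/d^2)$ contribute $o(E^{-2})$.

**Step 1: the size of the bid steps.** Put $j(e)=v(e)-v(e+P)$. Here $A(\hat\theta)=B(\hat\theta)=1/2$ and $|v-\hat\theta|\le C/d$. The fixed-point form of (9) therefore gives
$$j(e)=(1+O(1/d))\,j(e-P).$$
So $j$ varies by a factor $1+O(\varepsilon)$ over a distance $\varepsilon d$. Sum the steps over that distance and compare with (4). Letting $E\to\infty$ and then $\varepsilon\to0$ gives, uniformly on $\{d\ge K\}$,
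$$j(e)=(1+o(1))\,P\hat I\,z(e)^2. \tag{21}$$

**Step 2: expansion of profit.** Put $w=v(e)-\theta^*$ at the lagged SoC. By (20), symmetry and continuity of $f_\zeta$ at $P$,
$$\mathbb EH(\zeta,u)-\Pi_\infty=\frac{Pf_\zeta(P)-q}{\beta}\,u^2+o(u^2)\qquad(u\to0).$$
Decoupling gives
$$\langle H(\zeta,w)-H(\zeta,0)\rangle=\frac{Pf_\zeta(P)-q}{\beta}\,\langle(w^\circ)^2\rangle+o(E^{-2}). \tag{22}$$

Let $\psi(\zeta)=\zeta\mathbf 1\{|\zeta|<P\}$, which has mean zero. By (21), $|w_t-w|\le Cm/d^2$. Between $w$ and $w_t$, the derivative (20) differs from $\psi(\zeta)$ by at most
$$C/d+C\,\mathbf 1\big\{\big||\zeta|-P\big|\le C/d\big\}.$$
This has mean $O(1/d)$. We may therefore replace $H(\zeta_t,w_t)-H(\zeta_t,w)$ by $\psi(\zeta_t)(w_t-w)$.

Let $\vartheta(e)=\lceil e/P\rceil-e/P$. Over the last $m+1$ periods $|y|\le C/d$, because $\operatorname{clip}$ is Lipschitz. Counting the bid steps crossed gives
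$$w_t-w=\frac{j(e)}P\sum_{k=0}^m\operatorname{clip}\zeta_{t-k}+j(e)\big(\vartheta(e)-\vartheta_t\big)+O(m^2/d^3). \tag{23}$$
Here $\vartheta_t\in[0,1]$, and $\vartheta_t=\vartheta(e_t)$ unless $e_t\in P\mathbb Z$.

Multiply (23) by $\psi(\zeta_t)$ and average. Splitting the sum at $m/2$ as in Lemma 1, the first term contributes $M\hat I\langle z^2\rangle+o(E^{-2})$. The term containing $\vartheta(e)$ vanishes by decoupling.

**Step 3: the term containing $\vartheta_t$.** For continuous $\chi$ on $[0,1]$, bounded measurable $\psi_0$ and an integer $k\ne0$, we claim that
$$\big\langle\chi(e_t/E)\,\psi_0(\zeta_t)\exp(2\pi\mathrm ike_t/P)\big\rangle\to0. \tag{24}$$

Fix $N$. By (16) and Theorem 2, $\langle|y|\rangle\to0$. We may thus replace $e_t$ by $e_{t-2N}$ inside $\chi$, and by $e_{t-2N}+\sum_{l=0}^{2N-1}\xi_{t-l}$ in the exponent. Condition on the history up to $t-2N$ and on $\zeta_{t-2N+2},\zeta_{t-2N+4},\dots,\zeta_t$. The $N$ intervening demands are conditionally independent. The upper limit of the modulus in (24) is therefore at most
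$$C\,\mathbb E\prod_{l=1}^N\Big|\mathbb E\big[\exp(2\pi\mathrm ik\xi_{2l}/P)\,\big|\,\zeta_{2l-1},\zeta_{2l+1}\big]\Big| .$$

Each intervening demand has a conditional density. A factor is thus strictly below one whenever that density gives mass to $(-P,P)$, which has positive probability because $q>0$. The factors are stationary and ergodic, so the bound tends to zero as $N\to\infty$. This proves (24).

With $\chi=\psi_0=1$, (24) shows that $e_t$ modulo $P$ is asymptotically uniform. With $\psi_0=\psi$, it also holds for $k=0$, by decoupling. Approximate $\vartheta$ by uniformly bounded trigonometric polynomials outside a small neighborhood of the grid. It follows that $\langle\chi(e/E)\psi(\zeta_t)\vartheta_t\rangle\to0$. By (19) and (21), the term containing $\vartheta_t$ contributes $o(E^{-2})$.

**Step 4: the slope.** We have shown that
$$\Pi_E-\Pi_\infty=\frac{Pf_\zeta(P)-q}{\beta}\,\langle(w^\circ)^2\rangle+M\hat I\,\langle z^2\rangle+o(E^{-2}).$$
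Under the limiting SoC law, $\cot^2$ has mean $1/(2r-1)$ and $\sin^{-2}$ has mean $2r/(2r-1)$. Hence
$$\langle(w^\circ)^2\rangle\sim\frac{2\Delta_E}{g},\qquad\hat I\langle z^2\rangle\sim\frac{2r}{\hat I}\langle(w^\circ)^2\rangle\sim\frac{4\Delta_E}{s^2}.$$
Substituting $g=q/\beta$ gives (6). ∎

*Proof of Corollary 2.* The function $r^2/(2r-1)=1+(r-1)^2/(2r-1)$ has its unique minimum on $(1/2,\infty)$ at $r=1$. The first statement follows from Theorems 2 and 3.

For (a), substitute into (6) the values
$$q=\frac P{\bar\zeta},\qquad f_\zeta(P)=\frac1{2\bar\zeta},\qquad M=\frac{P^3}{3\bar\zeta},\qquad s^2=P^2\Big(1-\frac{2P}{3\bar\zeta}\Big).$$

For (b), expansion in Hermite polynomials shows that functions of $\zeta_1$ and $\zeta_{1+k}$ have correlation at most $\rho^k$ in absolute value. It also shows that the autocovariances of $\xi$ are nonnegative.

As $P\to0$, these facts give $s^2\ge(1-o(1))P^2$ and $|M|\le P^2\sqrt q/(1-\rho)=o(P^2)$. Also $2Pf_\zeta(P)/q\to1$, so $\gamma\to-1$.

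As $P\to\infty$, dominated convergence gives $M\to\sigma_L^2/(1-\rho)$ and $s^2\to\sigma_L^2(1+\rho)/(1-\rho)$, where $\sigma_L^2=\operatorname{Var}\zeta_t$. Since $Pf_\zeta(P)\to0$, we obtain $\gamma\to4/(1+\rho)-2=2(1-\rho)/(1+\rho)$. ∎
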